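\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{dsfont}
\let\labelindent\relax
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\iu}{\mathrm{i}\mkern1mu}
\newcommand{\id}{{\mathds1}}
\newcommand{\down}{\downarrow}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\reach}{\mathsf{reach}}

\title{\LARGE \bf Elementary Proofs of the Majorization and Coolability Theorems\\ for Markovian Quantum Systems with Fast Unitary Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

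\begin{document}

\maketitle
\thispagestyle{empty}

\begin{abstract}
We consider a finite-dimensional quantum system with a time-independent Lindblad drift and fast unitary control.
Malvetti's approach to the time-optimal cooling of such systems rests on the Majorization Theorem: in the convexified control system for the eigenvalues, any point that majorizes the start of a solution is itself the start of a solution that majorizes it at all times.
We give a short proof, which evolves permuted copies of the majorizing point under the given control, sorts them, and averages them.
Degenerate spectra and measurable controls need no separate treatment.
We also prove the accompanying characterization of asymptotically coolable systems, in every dimension $n\geq2$, by direct matrix estimates.
\end{abstract}

\section{INTRODUCTION}

A quantum computation begins with the preparation of a nearly pure state~\cite{DiVincenzo}.
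Hamiltonian control alone cannot achieve this, since it preserves the spectrum of the density matrix, but it can position the state so that dissipation does the work.
If the dissipation is of \textsc{gks}--Lindblad form~\cite{GKS,Lindblad} and the control is fast, the problem becomes one of steering the eigenvalues.
This point of view goes back to Sklarz, Tannor and Khaneja~\cite{Sklarz} and was developed in~\cite{Rooney,Reduced,Reach}.

Malvetti~\cite{Cooling} uses it to derive time-optimal cooling protocols.
His paper states two theorems.
The Majorization Theorem~\cite[Thm.~VII.1]{Cooling} is the basis of its optimality arguments beyond the qubit, and the Coolability Theorem~\cite[Thm.~IV.1]{Cooling} decides whether a pure state can be approached at all.
Both are taken from his joint work with Dirr, vom Ende and Schulte-Herbr\"uggen~\cite{Reduced,Reach}.
Here we prove both as stated in~\cite{Cooling}, without using any result of these three papers.

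Our main contribution concerns the Majorization Theorem.
It is obtained in~\cite{Cooling} as a special case of~\cite[Thm.~5.3]{Reduced}, whose proof draws on tangent cones to a moving constraint set and on the face structure of Weyl group orbit polytopes, see~\cite[App.~B]{Reduced}.
We replace this geometry by the observation that \emph{an average of vectors is majorized by the average of their sorted versions}.
Together with linearity of the dynamics, it gives a formula for a path which satisfies the majorization constraint exactly and the differential inclusion approximately.
One application of the Arzel\`a--Ascoli Theorem finishes the proof.

For the Coolability Theorem, the authors of~\cite{Reach} report that most of their effort went into the necessity of the algebraic criterion.
We keep their strategy of bounding the flow into a pure state by the flow out of it, and we obtain this bound for all pure states at once from one orthogonal decomposition.
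The part about time-independent Hamiltonians goes back to Ticozzi and Viola~\cite[Cor.~1, Thm.~2]{TV}, who use LaSalle's principle and an iterative construction.
We write down a suitable generator in one step and estimate its convergence directly.

\subsection*{Outline}

Sec.~\ref{sec:prelim} fixes notation and states the classical facts we use.
Sec.~\ref{sec:reduced} defines the eigenvalue dynamics and shows that solutions may be sorted.
The Coolability Theorem is proved in Sec.~\ref{sec:coolable} and the Majorization Theorem in Sec.~\ref{sec:majorization}.
These last two sections are independent of each other.

\section{PRELIMINARIES} \label{sec:prelim}

We fix $n\geq2$.
Vectors carry the Euclidean norm and matrices the corresponding operator norm.

\subsection{Lindblad generators}

The drift acts on $n\times n$ density matrices by $\dot\rho=-L(\rho)$, where
\begin{align*}
L&=\textstyle\iu\ad_{H_0}+\sum_{k=1}^r\Gamma_{V_k},\\
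\Gamma_V(\rho)&=\tfrac12(V^*V\rho+\rho V^*V)-V\rho V^*.
\end{align*}
Here $\ad_H=[H,\cdot\,]$, the matrix $H_0$ is Hermitian, and the \emph{Lindblad terms} $V_k\in\C^{n,n}$ are arbitrary.
Such a map $-L$ is called a \emph{Kossakowski--Lindblad generator}, and its forward flow preserves density matrices~\cite{GKS,Lindblad}.
Different choices of $H_0$ and $V_k$ may give the same $L$.

\subsection{Majorization}

Let $\Delta^{n-1}\subset\R^n$ be the simplex of probability vectors, with vertices $e_1,\ldots,e_n$, and let $S_n$ be the group of permutation matrices.
We write $x^\down$ for the non-increasing rearrangement of $x$ and call $x$ \emph{sorted} if $x=x^\down$.
The rearrangement inequality $\langle x,y\rangle\leq\langle x^\down,y^\down\rangle$ gives $\|x^\down-y^\down\|\leq\|x-y\|$.

For $x,y\in\Delta^{n-1}$ one says that $y$ \emph{majorizes} $x$, written $x\preceq y$, if $\sum_{i\leq k}x_i^\down\leq\sum_{i\leq k}y_i^\down$ for all $k$.
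This relation is closed, and it is unaffected by permuting either vector.
Any convex combination of points $x_a\in\Delta^{n-1}$ satisfies
\begin{equation} \label{eq:average}
\textstyle\sum_a w_a x_a\preceq\sum_a w_a x_a^\down,
\end{equation}
because any $k$ entries of $x_a$ add up to at most the sum of the first $k$ entries of $x_a^\down$.

\subsection{Two classical results}

\emph{Rado's Theorem}~\cite{Rado,MOA}: $x\preceq y$ if and only if $x$ is a convex combination of the vectors $Py$ with $P\in S_n$.

\emph{Filippov's Lemma}~\cite{Filippov}: Let $Y$ be a compact subset of a Euclidean space and let $f:[0,\infty)\times Y\to\R^n$ be continuous.
If $g$ is measurable and $g(t)\in f(t,Y)$ almost everywhere, then $g(t)=f(t,y(t))$ almost everywhere for some measurable $y:[0,\infty)\to Y$.

\section{REDUCED CONTROL SYSTEM} \label{sec:reduced}

The definitions below are those of~\cite{Reach,Cooling}.
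For $U\in\SU(n)$ with columns $u_1,\ldots,u_n$ put $J_{ij}=\sum_k|\langle u_i,V_ku_j\rangle|^2$, and define the real matrix $-L_U$ by
\begin{equation} \label{eq:rates}
\textstyle(-L_Ux)_i=\sum_{j\neq i}(J_{ij}x_j-J_{ji}x_i).
\end{equation}
This is the $i$-th diagonal entry of $-U^*L(U\diag(x)U^*)U$, so $L_U$ does not depend on the choice of Lindblad terms.
The \emph{reduced control system} is
\begin{equation} \label{eq:reduced} \tag{\sf R}
\dot\lambda(t)=-L_{U(t)}\lambda(t),
\end{equation}
with a measurable control $U(t)\in\SU(n)$.
The \emph{relaxed control system} is its convexification
\begin{equation} \label{eq:relaxed} \tag{\sf C}
\dot\lambda(t)\in\A\lambda(t),\quad \A=\conv\{-L_U:U\in\SU(n)\}.
\end{equation}
Solutions are locally absolutely continuous paths in $\Delta^{n-1}$ which satisfy the respective condition almost everywhere.
We write $\reach(\lambda_0)$ for the set of points visited by solutions to~\eqref{eq:reduced} starting at $\lambda_0$.

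The set $\A$ has the following three properties.
\begin{enumerate}[(a)]
\item It is compact and convex.
We put $M=\max_{A\in\A}\|A\|$.
Since $\|x\|\leq1$ on $\Delta^{n-1}$, every solution is $M$-Lipschitz.
\item It satisfies $P\A=\A P$ for all $P\in S_n$.
Indeed, replacing $U$ by $UP$, times a phase to restore the determinant, replaces $L_U$ by $P^{-1}L_UP$.
\item For measurable $A(t)\in\A$, the forward flow of the linear equation $\dot x=A(t)x$ preserves $\Delta^{n-1}$.
Indeed, the columns of $A(t)$ sum to zero, and $e^{Mt}x$ solves a linear equation whose matrix $A(t)+M\id$ has non-negative entries.
\end{enumerate}

The next fact is known, cf.~\cite[Thm.~3.8 and App.~A]{Reduced}.

\begin{lemma} \label{lemma:sort}
If $x$ solves~\eqref{eq:relaxed} on an interval, then so does $x^\down$.
\end{lemma}

\begin{proof}
Both paths are Lipschitz.
Hence at almost every $t$ both are differentiable and $\dot x(t)\in\A x(t)$.
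Fix such a $t$.
As $S_n$ is finite, there are a single $P\in S_n$ and times $t_j\to t$, $t_j\neq t$, with $x^\down(t_j)=Px(t_j)$.
Continuity gives $x^\down(t)=Px(t)$, and the difference quotients along $t_j$ give $\frac{d}{dt}x^\down(t)=P\dot x(t)$.
By (b) this lies in $\A x^\down(t)$.
\end{proof}

\section{ASYMPTOTICALLY COOLABLE SYSTEMS} \label{sec:coolable}

The following is~\cite[Thm.~IV.1]{Cooling}, originally~\cite[Thm.~4.7]{Reach}.
A \emph{left eigenvector} of $V$ means an eigenvector of $V^*$.

\begin{theorem} \label{thm:coolable}
For every Kossakowski--Lindblad generator $-L$ in dimension $n\geq2$, these conditions are equivalent.
\begin{enumerate}[(i)]
\item However the Lindblad terms of $-L$ are chosen, they have a common eigenvector that is not a common left eigenvector.
\item For some constant Hermitian $H$, the generator $-(\iu\ad_H+L)$ has a pure fixed point to which every state converges.
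\item Every point of $\Delta^{n-1}$ is the start of a solution to~\eqref{eq:reduced} that converges to $e_1$.
\item Some $\lambda_0\in\Delta^{n-1}$ other than $e_1$ satisfies $e_1\in\overline{\reach(\lambda_0)}$.
\end{enumerate}
\end{theorem}

Conditions (ii)--(iv) depend only on $L$.
It is therefore enough to fix an arbitrary choice of Lindblad terms and to prove the theorem with (i) read for that choice.

\subsection{Inflow and outflow}

For a unit vector $\psi$ let $\Pi=\psi\psi^*$, and define the \emph{inflow} and the \emph{outflow} by
\begin{align*}
\alpha(\psi)&=\textstyle\sum_k\|(\id-\Pi)V_k^*\psi\|^2,\\
\beta(\psi)&=\textstyle\sum_k\|(\id-\Pi)V_k\psi\|^2.
\end{align*}
Condition (i) says that $\beta(\psi)=0<\alpha(\psi)$ for some $\psi$.
If $\psi$ is the first column of $U$, then $\alpha(\psi)=\sum_{j>1}J_{1j}$ and $\beta(\psi)=\sum_{j>1}J_{j1}$.
Thus the first component of~\eqref{eq:reduced} is
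\begin{equation} \label{eq:first}
\textstyle\dot\lambda_1=\sum_{j>1}J_{1j}\lambda_j-\beta(\psi)\lambda_1.
\end{equation}

\begin{lemma} \label{lemma:flow}
If (i) fails, there is a constant $C>0$ with $\alpha(\psi)\leq C\beta(\psi)$ for all unit vectors $\psi$.
\end{lemma}

\begin{proof}
Let $E$ be the span of the common eigenvectors of the $V_k$, possibly $\{0\}$.
By assumption each of these vectors is also an eigenvector of every $V_k^*$.
Hence $E$ and $E^\perp$ are both invariant under the $V_k$, and the Hermitian matrix $N=\sum_k[V_k,V_k^*]$ vanishes on $E$.
If $\phi$ is the component of $\psi$ in $E^\perp$, then
$$
\alpha(\psi)-\beta(\psi)=\langle\psi,N\psi\rangle=\langle\phi,N\phi\rangle\leq\|N\|\,\|\phi\|^2.
$$
There is no common eigenvector in $E^\perp$, so by compactness there is $b>0$ with $\beta\geq b$ on all unit vectors of $E^\perp$.
Since $V_k-z\id$ preserves $E$ and $E^\perp$,
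\begin{align*}
\beta(\psi)&=\textstyle\sum_k\min_{z\in\C}\|(V_k-z\id)\psi\|^2\\
&\geq\textstyle\sum_k\min_{z\in\C}\|(V_k-z\id)\phi\|^2\geq b\|\phi\|^2.
\end{align*}
So $C=1+\|N\|/b$ works.
\end{proof}

We also need a standard normal form at a common eigenvector, cf.~\cite{TV}.

\begin{lemma} \label{lemma:normal}
Let $\psi$ be a unit vector with $V_k\psi=z_k\psi$ for all $k$.
Put $W_k=V_k-z_k\id$, $G=\sum_kW_k^*W_k$ and $v_k=W_k^*\psi=(\id-\Pi)V_k^*\psi$.
As $H$ ranges over the Hermitian matrices, $\dot\rho=-(\iu\ad_H+L)(\rho)$ ranges over all equations
\begin{equation} \label{eq:normal}
\textstyle\dot\rho=-K\rho-\rho K^*+\sum_kW_k\rho W_k^*
\end{equation}
with $K+K^*=G$.
If $\Pi$ is a fixed point of~\eqref{eq:normal}, then the population $p=\tr(\Pi\rho)$ of any solution satisfies
\begin{equation} \label{eq:population}
\textstyle\dot p=\sum_k\langle v_k,\rho v_k\rangle.
\end{equation}
\end{lemma}

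\begin{proof}
Expanding gives $\Gamma_{W+z\id}=\Gamma_W+\frac12[zW^*-\bar zW,\cdot\,]$, and $zW^*-\bar zW$ is skew-Hermitian.
So~\eqref{eq:normal} holds with $K=\frac12G+\iu(H+H_1)$ for a fixed Hermitian $H_1$, which proves the first claim.
Next, $W_k\Pi=0$ and $G\Pi=\Pi G=0$.
If $\Pi$ is fixed, then $K\Pi+\Pi K^*=0$, and $K+K^*=G$ turns this into $K^*\Pi+\Pi K=0$.
Hence the first two terms of~\eqref{eq:normal} cancel in $\tr(\Pi\dot\rho)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coolable}}

When (i) is assumed, $\psi$ denotes a unit vector as in (i), and $v$ denotes a non-zero vector among the $v_k$ of Lemma~\ref{lemma:normal}.
Note that $v\perp\psi$.

\smallskip
\emph{(i)$\Rightarrow$(iii).}
Choose an orthonormal basis $u_2,\ldots,u_n$ of $\psi^\perp$ in which all coordinates of $v$ have the same modulus.
Use the constant control $U=(\psi,u_2,\ldots,u_n)$, with a phase adjusted so that $\det U=1$.
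For $j>1$ we have $J_{1j}\geq|\langle v,u_j\rangle|^2=\gamma$, where $\gamma=\|v\|^2/(n-1)>0$.
Since $\beta(\psi)=0$, equation~\eqref{eq:first} gives $\dot\lambda_1\geq\gamma(1-\lambda_1)$, so $\lambda_1\to1$.

\smallskip
\emph{(iii)$\Rightarrow$(iv).}
Take $\lambda_0=e_2$.

\smallskip
\emph{(iv)$\Rightarrow$(i).}
As in~\cite[Cor.~4.6]{Reach}, a bounded ratio of inflow to outflow keeps solutions away from $e_1$.
Suppose that (i) fails.
By~\eqref{eq:first} and Lemma~\ref{lemma:flow}, every solution to~\eqref{eq:reduced} satisfies
$$
\dot\lambda_1\leq\alpha\,(1-\lambda_1)-\beta\lambda_1\leq\beta\,\big(C-(C+1)\lambda_1\big)
$$
almost everywhere, with $\alpha,\beta$ evaluated at the first column of $U(t)$.
So $\lambda_1$ is non-increasing on every interval on which it exceeds $C/(C+1)$.
Therefore $\lambda_1(t)\leq\max\{\lambda_1(0),C/(C+1)\}$.
This bound is independent of time and control, and it is less than $1$ if $\lambda(0)\neq e_1$.
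Hence (iv) fails.

\smallskip
\emph{(ii)$\Rightarrow$(i).}
Let $\Pi=\psi\psi^*$ be the fixed point.
Then $0=\langle\psi,(\iu\ad_H+L)(\Pi)\psi\rangle=\beta(\psi)$, so Lemma~\ref{lemma:normal} applies.
If $\alpha(\psi)=0$, all $v_k$ vanish and $p$ is constant by~\eqref{eq:population}.
A state supported on $\psi^\perp$ could then not converge to $\Pi$.
Hence $\alpha(\psi)>0$.

\smallskip
\emph{(i)$\Rightarrow$(ii).}
We couple the levels in $\psi^\perp$ along a chain, a device familiar from~\cite{TSW}, and then use the observability Gramian of linear systems theory.
Take an orthonormal basis $u_1,\ldots,u_n$ with $u_1=\psi$ and $u_2=v/\|v\|$.
In this basis write $G=T+T^*$, with $T$ upper triangular and real on the diagonal, and define $K$ by
$$
\textstyle K^*=T+S-S^*,\qquad S=\sum_{j=2}^{n-1}u_{j+1}u_j^*.
$$
Then $K+K^*=G$, so by Lemma~\ref{lemma:normal} this $K$ comes from a Hamiltonian $H$.
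The first row and column of $G$ vanish, hence so do those of $K$, and $\Pi$ is a fixed point.

For $2\leq j<n$ we have $K^*u_j\in u_{j+1}+\operatorname{span}(u_2,\ldots,u_j)$.
Thus the vectors $(K^*)^mv$, $m\geq0$, span $\psi^\perp$.
The vectors $e^{-\tau K^*}v$, $0\leq\tau\leq1$, have the same span, so
$$
X:=\int_0^1e^{-\tau K^*}vv^*e^{-\tau K}\,d\tau\geq c\,(\id-\Pi)
$$
for some $c\in(0,1)$.
By~\eqref{eq:normal}, the $\tau$-derivative of $e^{\tau K}\rho(t+\tau)e^{\tau K^*}$ is positive semi-definite.
Hence $\rho(t+\tau)\geq e^{-\tau K}\rho(t)e^{-\tau K^*}$ for $\tau\geq0$.
Inserting this into~\eqref{eq:population} and integrating yields
$$
p(t+1)-p(t)\geq\tr(X\rho(t))\geq c\,(1-p(t)).
$$
So $1-p(t)\leq(1-c)^{\lfloor t\rfloor}$.
Since $\tr((\rho-\Pi)^2)\leq2(1-p)$, every state converges to $\Pi$.
\hfill$\blacksquare$

\section{MAJORIZATION THEOREM} \label{sec:majorization}

We now prove~\cite[Thm.~VII.1]{Cooling}.
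The generator $-L$ is arbitrary and need not be coolable.

\begin{theorem} \label{thm:majorization}
Suppose that $\mu$ solves~\eqref{eq:relaxed} on $[0,\infty)$ and that $\lambda_0\in\Delta^{n-1}$ majorizes $\mu(0)$.
Then~\eqref{eq:relaxed} has a solution $\lambda$ on $[0,\infty)$ with $\lambda(0)=\lambda_0$ and $\mu(t)\preceq\lambda(t)$ for every $t\geq0$.
\end{theorem}

The idea is to write $\mu$ as an average of solutions that start at permutations of $\lambda_0$.
Once sorted, these solutions all start at the same point, and their average majorizes $\mu$.
For a short time they stay close together, so their average is nearly a solution.
After that time we start afresh.

\begin{proof}
By (b), permuting a solution gives a solution, so we may assume that $\lambda_0$ is sorted.
Filippov's Lemma gives a measurable $A(t)\in\A$ with $\dot\mu=A(t)\mu$ almost everywhere.

\emph{Step 1: Sorting and averaging.}
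Fix $h>0$.
We define a sorted path $\lambda^h\succeq\mu$ in $\Delta^{n-1}$, starting from $\lambda^h(0)=\lambda_0$, successively on the intervals $[s,s+h]$ with $s=0,h,2h,\ldots$
Given the sorted vector $\lambda^h(s)\succeq\mu(s)$, Rado's Theorem provides a convex combination
$$
\textstyle\mu(s)=\sum_{P\in S_n}w_P\,P\lambda^h(s).
$$
Let $x_P$ solve $\dot x_P=A(t)x_P$ on $[s,s+h]$ with $x_P(s)=P\lambda^h(s)$.
By (c) it is a solution to~\eqref{eq:relaxed}.
Put
\begin{equation} \label{eq:construction}
\textstyle\lambda^h(t)=\sum_Pw_P\,x_P^\down(t),\qquad t\in[s,s+h].
\end{equation}
This vector is sorted, and the definition is consistent at $t=s$ because $x_P^\down(s)=\lambda^h(s)$ for all $P$.
By linearity and uniqueness of solutions, $\mu(t)=\sum_Pw_Px_P(t)$.
So~\eqref{eq:average} gives $\mu(t)\preceq\lambda^h(t)$ on $[s,s+h]$, and the construction continues.

\emph{Step 2: The limit.}
By Lemma~\ref{lemma:sort} each $x_P^\down$ solves~\eqref{eq:relaxed}.
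In particular the $x_P^\down$, and with them $\lambda^h$, are $M$-Lipschitz.
As they agree at time $s$,
\begin{equation} \label{eq:close}
\|x_P^\down-\lambda^h\|\leq2Mh\quad\text{on }[s,s+h].
\end{equation}
By the Arzel\`a--Ascoli Theorem, along some sequence $h\to0$ the paths $\lambda^h$ converge locally uniformly on $[0,\infty)$ to an $M$-Lipschitz path $\lambda$ in $\Delta^{n-1}$.
It satisfies $\lambda(0)=\lambda_0$ and, majorization being closed, $\mu(t)\preceq\lambda(t)$ for all $t$.

That $\lambda$ solves~\eqref{eq:relaxed} follows from the usual closure argument for convex differential inclusions, cf.~\cite{AC}, which we spell out.
Fix $t\geq0$ and $\delta>0$.
For almost every $\tau\in[t,t+\delta]$, differentiating~\eqref{eq:construction} on the interval containing $\tau$ gives
$$
\textstyle\dot\lambda^h(\tau)=\sum_Pw_PB_P\,x_P^\down(\tau)\quad\text{for some }B_P\in\A.
$$
By~\eqref{eq:close}, each $x_P^\down(\tau)$ is within
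$$
\varepsilon=2Mh+M\delta+\|\lambda^h(t)-\lambda(t)\|
$$
of $\lambda(t)$.
Since $\sum_Pw_PB_P\in\A$, the vector $\dot\lambda^h(\tau)$ is within $M\varepsilon$ of the compact convex set $\A\lambda(t)$.
By convexity, so is its mean $(\lambda^h(t+\delta)-\lambda^h(t))/\delta$.
Letting $h\to0$ along the chosen sequence gives
$$
\dist\Big(\frac{\lambda(t+\delta)-\lambda(t)}{\delta},\,\A\lambda(t)\Big)\leq M^2\delta.
$$
Letting $\delta\to0$ gives $\dot\lambda(t)\in\A\lambda(t)$ wherever $\lambda$ is differentiable, that is, almost everywhere.
\end{proof}

\begin{remark}
The proof uses only properties (a)--(c).
The theorem therefore holds for every non-empty compact convex set $\A$ of generators of Markov chains on $n$ states that is invariant under conjugation by permutations.
This includes the convexified system in which the controls are restricted to permutations of a fixed basis.
\end{remark}

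\section{CONCLUSION}

The Majorization Theorem follows from three facts: solutions with a common control can be superposed, sorting maps solutions to solutions, and sorting before averaging can only move the average up in the majorization order.
Collisions of eigenvalues enter only through the pigeonhole argument of Lemma~\ref{lemma:sort}.
The Coolability Theorem follows from one comparison of inflow with outflow and two explicit constant controls.
This gives self-contained proofs of both theorems of~\cite{Cooling}.
We have not treated the low-dimensional protocols computed there, the conjecture on the spin-spin system, or the more general setting of symmetric Lie algebras in~\cite{Reduced}.

\begin{thebibliography}{99}

\bibitem{DiVincenzo}
D.~P. DiVincenzo, ``The physical implementation of quantum computation,'' \emph{Fortschr. Phys.}, vol.~48, pp.~771--783, 2000.

\bibitem{GKS}
V.~Gorini, A.~Kossakowski, and E.~C.~G. Sudarshan, ``Completely positive dynamical semigroups of $N$-level systems,'' \emph{J. Math. Phys.}, vol.~17, pp.~821--825, 1976.

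\bibitem{Lindblad}
G.~Lindblad, ``On the generators of quantum dynamical semigroups,'' \emph{Commun. Math. Phys.}, vol.~48, pp.~119--130, 1976.

\bibitem{Sklarz}
S.~E. Sklarz, D.~J. Tannor, and N.~Khaneja, ``Optimal control of quantum dissipative dynamics: Analytic solution for cooling the three-level $\Lambda$ system,'' arXiv:quant-ph/0402143, 2004.

\bibitem{Rooney}
P.~Rooney, A.~M. Bloch, and C.~Rangan, ``Steering the eigenvalues of the density operator in Hamiltonian-controlled quantum Lindblad systems,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.

\bibitem{Reduced}
E.~Malvetti, G.~Dirr, F.~vom Ende, and T.~Schulte-Herbr\"uggen, ``Reduced control systems on symmetric Lie algebras,'' arXiv:2307.13664, 2023.

\bibitem{Reach}
E.~Malvetti, F.~vom Ende, G.~Dirr, and T.~Schulte-Herbr\"uggen, ``Reachability, coolability, and stabilizability of open Markovian quantum systems with fast unitary control,'' arXiv:2308.00561, 2023.

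\bibitem{Cooling}
E.~Malvetti, ``Provably time-optimal cooling of Markovian quantum systems,'' arXiv:2403.05285, 2024.

\bibitem{TV}
F.~Ticozzi and L.~Viola, ``Analysis and synthesis of attractive quantum Markovian dynamics,'' arXiv:0809.0613, 2008.

\bibitem{Rado}
R.~Rado, ``An inequality,'' \emph{J. London Math. Soc.}, vol.~27, pp.~1--6, 1952.

\bibitem{MOA}
A.~W. Marshall, I.~Olkin, and B.~C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, 2011.

\bibitem{Filippov}
A.~F. Filippov, ``On certain questions in the theory of optimal control,'' \emph{J. SIAM Control Ser.~A}, vol.~1, pp.~76--84, 1962.

\bibitem{TSW}
F.~Ticozzi, S.~G. Schirmer, and X.~Wang, ``Stabilizing quantum states by constructive design of open quantum dynamics,'' arXiv:0911.4156, 2009.

\bibitem{AC}
J.-P. Aubin and A.~Cellina, \emph{Differential Inclusions}. Springer, 1984.

\end{thebibliography}

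\end{document}
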